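# Prescribing the Limit of Multi-Observation Inverse Optimal Transport under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-observation inverse optimal transport (M-IOT), proposed by Bao, Li and Sun, fits one cost to $K$ noisy entropic transport plans on $n$ locations. We ask where it can converge as $K\to\infty$ when all plans come from one true cost, the noise is i.i.d. and multiplicative, and only the distribution of the marginals is free. Take any nonconstant noise with finite mean and finite reciprocal mean, any two continuous costs on a cube, and a sufficiently fine set of locations. We construct strictly positive, localized marginals for which data generated by the first cost drive the estimator almost surely to the second. For log-normal noise of level $\delta$ and regularization $\gamma$, we characterize exactly the true costs that can be driven to zero. For the squared distance on a grid of width $h$, the condition is $2h^2<\gamma\delta^2$. On equidistributed locations, every continuous cost remains approximately attainable when $\log(1/\delta)/n^2\to0$, whereas the bias vanishes uniformly over all marginals when $\log(1/\delta)/n^2\to\infty$. Averaging the single-plan costs is consistent in all these cases.

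## 1. Introduction

Inverse optimal transport (IOT) recovers a cost from observed transport plans [15]. For a single plan, there are results on well-posedness [3], recovery from samples [1] and stability [12]. Bao, Li and Sun [2] recently introduced M-IOT, which fits one universal cost to many plans by minimizing a sum of Kullback–Leibler divergences. They describe the solution set and give a linearly convergent algorithm. In their experiments with log-normal noise, the error tends to fall as plans are added, and M-IOT is more accurate than the average of the separately recovered costs. It is natural to ask whether their theory can be extended to a recovery guarantee for all strictly positive marginals.

Some asymptotic bias is to be expected, because every plan brings its own dual potentials. This is the incidental parameter problem of Neyman and Scott [11]. For stratified $2\times2$ tables it is classical: with matched pairs, the estimated log odds ratio tends to twice its true value [5]. The closest earlier work is that of Weidner and Zylkin [16] on the three-way Poisson gravity estimator, whose objective is the M-IOT objective with regressors added. They show that the regression coefficients have bias of order $1/n$ when $n\to\infty$ with $K$ fixed. They also show that Poisson estimators can be inconsistent when two sets of fixed effects grow in proportion to the sample. In linear models, matrix-weighted averages of different parameters can lie far outside their convex hull [6].

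These results do not determine how wrong the learned cost can be. All plans here share one cost, and a second-order expansion suggests a harmless bias of order $\gamma\delta^2$. We show that the bias can replace the true cost altogether.

Firstly, we give a polyhedral condition under which a prescribed matrix is the almost sure limit of M-IOT for suitable marginals. For log-normal noise and the zero matrix, the condition is also necessary, for every $n$ and $\delta$ (Theorem 4.2). Secondly, we show that every continuous cost is attained exactly on a sufficiently fine mesh, with a sharp mesh condition for smooth costs (Theorems 4.4 and 4.5). Finally, for log-normal noise and equidistributed locations, we prove that the transition between approximately arbitrary limits and uniformly small bias occurs at $\log(1/\delta)\asymp n^2$ (Theorem 5.8).

Our marginals are concentrated on small groups of locations, unlike those in the experiments of [2]. Corollary 5.6 shows that some imbalance is necessary for bounded targets. No theorem of [2] is contradicted. The examples limit the statistical guarantees that can be added to those theorems.

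## 2. Notations and Preliminaries

Fix $n\ge2$ and $\gamma>0$. We write $\odot$ for the entrywise product, $|Y|$ for the total mass of a nonnegative matrix $Y$, and $\|\cdot\|_\infty$ for the largest absolute entry. Exponentials and logarithms act entrywise. Let
$$\mathcal V=\{u\oplus v:u,v\in\mathbb R^n\},\qquad (u\oplus v)_{ij}=u_i+v_j.$$
Its orthogonal complement $\mathcal W$ consists of the matrices with zero row and column sums and has dimension $p=(n-1)^2$. Costs that differ by an element of $\mathcal V$ give the same plans, and we identify them.

A *rectangle* is a tuple $q=(i,i';j,j')$ with $i\ne i'$ and $j\ne j'$. Set
$$E_q=(e_i-e_{i'})(e_j-e_{j'})^\top,\qquad \Delta_qC=\langle E_q,C\rangle,\qquad \|C\|_\Delta=\max_q|\Delta_qC|.$$
Exchanging $j$ and $j'$ gives the *reversed* rectangle, whose matrix is $-E_q$. The matrices $E_q$ span $\mathcal W$, and $\|\cdot\|_\Delta$ is a norm modulo $\mathcal V$. A finite family *positively spans* $\mathcal W$ if the convex cone it generates equals $\mathcal W$.

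For a nonzero nonnegative $Y$, let $T_C(Y)$ be the unique matrix of the form $(a_ib_je^{-C_{ij}/\gamma})$, with $a,b\ge0$, that has the row and column sums of $Y$ [14]. This is the entropic optimal plan for $C$ with the marginals of $Y$. Compactness and uniqueness make it continuous in $(C,Y)$. It is smooth for positive $Y$ by the implicit function theorem.

## 3. Problem Formulation

This section specifies the statistical model and reduces the study of limits to a question about cones.

### 3.1. The Estimator and the Noise Model

For a positive matrix $Y$, define
$$\ell(C;Y)=\min_{u,v}\Big\{\gamma\sum_{i,j}e^{(u_i+v_j-C_{ij})/\gamma}-\langle Y,u\oplus v-C\rangle\Big\}.$$
This is the minimum of a strictly convex coercive function over $\mathcal V-C$. Hence $\ell(\cdot;Y)$ is strictly convex and coercive modulo $\mathcal V$, and
$$\nabla\ell(C;Y)=Y-T_C(Y)\in\mathcal W.\tag{3.1}$$
The M-IOT estimator $\hat C_K$ of [2, Section 3.2] minimizes $\sum_{l=1}^K\ell(C;\hat X^l)$. Thus the marginals are read from the observed plans. We minimize over all matrices and treat constraints in Proposition 3.2.

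A *design* is a probability distribution $\pi$ on pairs $(\mu,\nu)$ of strictly positive probability vectors. Given a true cost $C_0$, draw $(\mu^l,\nu^l)$ independently from $\pi$ and observe
$$\hat X^l=X^l\odot\xi^l,\qquad X^l=T_{C_0}\big(\mu^l(\nu^l)^\top\big).$$

**Assumption 3.1.** The $\xi^l_{ij}$ are i.i.d. copies of a nonconstant random variable $\xi>0$, independent of the marginals, with $\mathbb E\xi<\infty$ and $\mathbb E\xi^{-1}<\infty$.

We assume this throughout and put
$$\beta=\gamma\log\big(\mathbb E\xi\cdot\mathbb E\xi^{-1}\big)>0.$$
*Log-normal noise* means $\xi=e^{\delta g}$ with $g$ standard normal and $\delta>0$, as in [2, Section 6.2]. In that case $\beta=\gamma\delta^2$.

### 3.2. The Set of Attainable Limits

For fixed marginals, let $X=T_{C_0}(\mu\nu^\top)$, let $\hat X$ be its noisy observation, and define the mean gradient
$$G(C;\mu,\nu)=\mathbb E\big[\hat X-T_C(\hat X)\big]\in\mathcal W.$$
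We also use this definition when $\mu$ and $\nu$ have zeros. By dominated convergence, $G$ is continuous in $(C_0,C,\mu,\nu)$.

**Proposition 3.2.** *For every design $\pi$, there is a unique cost $C_\pi$ modulo $\mathcal V$ such that*
$$\int G(C_\pi;\mu,\nu)\,d\pi=0,\tag{3.2}$$
*and $\hat C_K\to C_\pi$ almost surely. The same limit is reached by any sequence of minimizers over a constraint set that contains a representative of $C_\pi$.*

*Proof.* By (3.1), $\ell(\cdot;Y)$ is $2|Y|$-Lipschitz for $\|\cdot\|_\infty$. Therefore
$$\Phi(C)=\mathbb E\big[\ell(C;\hat X^1)-\ell(C_0;\hat X^1)\big]$$
is finite, is strictly convex modulo $\mathcal V$, and has gradient $\int G\,d\pi$. For $F\notin\mathcal V$, the quotient $[\ell(C_0+tF;\hat X^1)-\ell(C_0;\hat X^1)]/t$ has a positive limit as $t\to\infty$. By dominated convergence, so does its expectation. Thus $\Phi$ is coercive modulo $\mathcal V$ and has a unique minimizer $C_\pi$.

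The empirical means $\Phi_K$ converge to $\Phi$ almost surely on a countable dense set. By convexity, they converge locally uniformly [13, Theorem 10.8]. On any fixed sphere around $C_\pi$, we eventually have $\Phi_K>\Phi_K(C_\pi)$, and convexity extends this inequality to the exterior. Hence every sequence with $\Phi_K(C_K)\le\Phi_K(C_\pi)$ tends to $C_\pi$. ∎

Our object of study is the set of *attainable limits*
$$\mathcal L=\{C_\pi:\pi\text{ is a design}\}.$$

**Remark 3.3.** The data always determine $C_0$. The averaged cost $-\gamma K^{-1}\sum_l\log\hat X^l$ equals $C_0-\gamma K^{-1}\sum_l\log\xi^l$ modulo $\mathcal V$, so it tends to $C_0$ for every design.

In contrast, consider any rule that uses only the observed marginals and $\sum_l\hat X^l$, and that returns $C$ whenever all observations are diagonal scalings of $e^{-C/\gamma}$. The fitted plans $T_{\hat C_K}(\hat X^l)$ share these statistics with the data, as in [4]. Such a rule therefore equals $\hat C_K$, and all our examples apply to it.

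**Lemma 3.4.** *Suppose that finitely many matrices $G(C;\mu^t,\nu^t)$ positively span $\mathcal W$, where the marginals may have zeros. Then $C=C_\pi$ for a design with at most $p+1$ atoms, each as close as desired to one of the pairs $(\mu^t,\nu^t)$.*

*Proof.* A finite family $(G_t)$ in $\mathcal W$ positively spans it exactly when $\max_t\langle G_t,F\rangle>0$ for all $F$ in the unit sphere of $\mathcal W$. This is an open condition, so we may perturb the marginals to be strictly positive. By Carathéodory's theorem, $-G_1$ is then a nonnegative combination of at most $p$ members of the family. Adding $G_1$ and normalizing the weights gives (3.2). ∎

## 4. Existence and Characterization of Attainable Limits

We first derive a criterion for arbitrary matrices and then apply it to continuous costs.

### 4.1. A Cone Criterion

Given a target $C$, write $D=C-C_0$ and define
$$\mathcal K(D)=\operatorname{cone}\{E_q:\Delta_qD>-\beta\}.$$
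Without noise, a plan supported on $q$ has gradient in the direction $E_q$ only if $\Delta_qD>0$. The next lemma shows that noise shifts this threshold by $\beta$.

**Lemma 4.1.** *If $\Delta_qD>-\beta$, there are marginals supported on the rows and columns of $q$ for which $G(C;\mu,\nu)$ is a positive multiple of $E_q$.*

*Proof.* After reversing $q$, it suffices to obtain a negative multiple of $E_q$ when $\Delta_qD<\beta$. Relabel so that $q=(1,2;1,2)$. For $s>0$, let $X$ be the probability matrix proportional to
$$(e_1+se_2)(e_1+se_2)^\top\odot e^{-C_0/\gamma}.$$
It is the true plan for its own marginals. The fitted plan has the form $Z=T_C(\hat X)=\hat X-tE_q$ and satisfies
$$Z_{22}=e^{-\Delta_qC/\gamma}\,\frac{Z_{12}Z_{21}}{Z_{11}}.\tag{4.1}$$
Put
$$r=e^{-\Delta_qC/\gamma}\,\frac{\hat X_{12}\hat X_{21}}{\hat X_{11}}=X_{22}\,e^{-\Delta_qD/\gamma}\,\frac{\xi_{12}\xi_{21}}{\xi_{11}}.$$
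If $t\ge0$, then (4.1) gives $r\le Z_{22}\le\hat X_{22}$. If $t\le0$, both inequalities are reversed. Hence
$$\frac{|t|}{X_{22}}\le\xi_{22}+e^{-\Delta_qD/\gamma}\,\frac{\xi_{12}\xi_{21}}{\xi_{11}},$$
and the right side is integrable and independent of $s$.

Fix the noise and let $s\to0$. Then $t=O(s^2)$, while $\hat X_{11}$ has order $1$ and $\hat X_{12},\hat X_{21}$ have order $s$. Thus $Z_{22}/r\to1$. Since $t=\hat X_{22}-Z_{22}$, dominated convergence gives
$$\frac{\mathbb Et}{X_{22}}\longrightarrow\mathbb E\xi-e^{-\Delta_qD/\gamma}(\mathbb E\xi)^2\,\mathbb E\xi^{-1}=\mathbb E\xi\cdot\big(1-e^{(\beta-\Delta_qD)/\gamma}\big)<0.$$
As $G=(\mathbb Et)E_q$, any sufficiently small $s$ works. ∎

**Theorem 4.2.**

1. *If $\mathcal K(C-C_0)=\mathcal W$, then $C=C_\pi$ for a design with at most $p+1$ atoms. This holds in particular if the matrices $E_q$ with $|\Delta_q(C-C_0)|<\beta$ span $\mathcal W$.*
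2. *For log-normal noise, $0\in\mathcal L$ if and only if $\mathcal K(-C_0)=\mathcal W$.*

*Proof.* Part 1 follows from Lemmas 3.4 and 4.1. For its last statement, note that $|\Delta_qD|<\beta$ puts both $E_q$ and $-E_q$ in $\mathcal K(D)$.

For the necessity in part 2, let $D=-C_0$ and suppose that $\mathcal K(D)\ne\mathcal W$. There is a nonzero $F\in\mathcal W$ with $\Delta_qF\ge0$ whenever $\Delta_qD>-\beta$. Applied to reversed rectangles, this gives
$$\Delta_qF>0\quad\Longrightarrow\quad\Delta_qD\ge\gamma\delta^2.\tag{4.2}$$
We show that $\langle G(0;\mu,\nu),F\rangle>0$ for all strictly positive marginals, which rules out (3.2).

Let $\det_qY=Y_{ij}Y_{i'j'}-Y_{ij'}Y_{i'j}$. Such minors are also the basis of the moment conditions in [10]. Since $T_0(Y)$ is the product of the marginals divided by $|Y|$,
$$(Y-T_0(Y))_{ij}=\frac1{|Y|}\sum_{i',j'}(Y_{ij}Y_{i'j'}-Y_{ij'}Y_{i'j}).$$
Symmetrizing in $i,i'$ and in $j,j'$ yields
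$$\langle Y-T_0(Y),F\rangle=\frac12\sum_{q:\,\Delta_qF>0}\frac{\det_qY}{|Y|}\,\Delta_qF.\tag{4.3}$$

For two distinct cells $a,b$, let $M_{ab}$ be the mass of $\hat X$ after these two entries are multiplied by $e^{\delta^2}$. The Gaussian identity $\mathbb E[e^{\delta g}f(g)]=e^{\delta^2/2}\,\mathbb Ef(g+\delta)$ gives
$$\mathbb E\frac{\xi_a\xi_b}{|\hat X|}=e^{\delta^2}\,\mathbb E\frac1{M_{ab}}.$$
All entries of $\hat X$ are positive, so $|\hat X|<M_{ab}<e^{\delta^2}|\hat X|$. With $\theta=\mathbb E|\hat X|^{-1}$, we obtain
$$\theta<\mathbb E\frac{\xi_a\xi_b}{|\hat X|}<e^{\delta^2}\theta.\tag{4.4}$$
The true plan satisfies $X_{ij}X_{i'j'}=e^{\Delta_qD/\gamma}X_{ij'}X_{i'j}$. Consequently,
$$\mathbb E\frac{\det_q\hat X}{|\hat X|}>\theta X_{ij'}X_{i'j}\big(e^{\Delta_qD/\gamma}-e^{\delta^2}\big).$$
By (4.2), every term of (4.3) has positive expectation at $Y=\hat X$. The sum is nonempty because $F\notin\mathcal V$. ∎

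**Remark 4.3.** Rescaling each log-normal observation to unit mass does not help: Theorem 4.2 then holds with $\beta=2\gamma\delta^2$. In Lemma 4.1, the extra factor $|\hat X|^{-1}\le(X_{11}\xi_{11})^{-1}$ tends to $\xi_{11}^{-1}$, and the limit becomes $e^{\delta^2}-e^{3\delta^2-\Delta_qD/\gamma}$. In (4.4), the denominator becomes $|\hat X|^2$, and the ratio of the two bounds becomes $e^{2\delta^2}$.

### 4.2. Continuous Costs on Fine Meshes

Let $x_1,\dots,x_n\in[0,1]^d$, and let $(C_0)_{ij}=c_0(x_i,x_j)$ and $C_{ij}=c(x_i,x_j)$. The *mesh width* $h$ is the least number such that some spanning tree on the locations has all edges of length at most $h$. Fix such a tree. The vectors $e_i-e_{i'}$ along its edges form a basis of the vectors with zero sum. Hence the matrices $E_q$ formed from two tree edges are a basis of $\mathcal W$, which we call the *tree basis*.

**Theorem 4.4.**

1. *If $c-c_0$ is of class $C^2$, its mixed Hessian $\nabla^2_{xy}(c-c_0)$ has operator norm at most $M$, and $Mh^2<\beta$, then $C\in\mathcal L$.*
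2. *Let the locations be the grid $\{0,h,\dots,1\}^d$, let $c_0(x,y)=\|x-y\|^2$, and let the noise be log-normal. Then*
$$0\in\mathcal L\quad\Longleftrightarrow\quad2h^2<\gamma\delta^2.$$

*In particular, the condition in part 1 cannot be relaxed even to $Mh^2\le\beta$.*

*Proof.* Integrating the mixed Hessian along two tree edges gives $|\Delta_qD|\le Mh^2$ on the tree basis. Part 1 follows from Theorem 4.2.

In part 2, sufficiency is part 1 with $M=2$. For necessity, $D=-C_0$ satisfies
$$\Delta_qD=2\langle x_i-x_{i'},x_j-x_{j'}\rangle\in2h^2\mathbb Z.$$
If $2h^2\ge\beta$, then $\Delta_qD>-\beta$ forces $\Delta_qD\ge0$. Hence $\mathcal K(D)$ lies in a proper half-space of $\mathcal W$, and Theorem 4.2 gives $0\notin\mathcal L$. ∎

For example, take the values $\gamma=1$ and $\delta=0.01$ used in [2], with $n$ equally spaced points in $[0,1]$. The squared distance can be erased exactly when $n\ge143$. For $n\ge202$, its negative is also an attainable limit.

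The marginals of Lemma 4.1 are close to point masses. The next theorem removes this feature as well as the smoothness assumption.

**Theorem 4.5.** *Let $c_0$ and $c$ be continuous, and fix $\gamma$, the noise law, an integer $m\ge2$ and $\varepsilon>0$. There is $h_0>0$ with the following property. On every set of $n\ge m$ locations with mesh width at most $h_0$, we have $C=C_\pi$ for a design with at most $p+1$ atoms, in which each marginal is within $\ell_1$-distance $\varepsilon$ of the uniform distribution on some $m$ locations.*

*Proof.* **Step 1: One nonzero mean gradient.** Consider the problem of size $m$ with both costs equal to zero, and denote its mean gradient by $G^0(\mu,\nu)$. Here $\hat X=\mu\nu^\top\odot\xi$, so the integrand $\hat X-T_0(\hat X)$ is rational in $(\mu,\nu)$.

Fix a positive pair $(\mu^*,\nu^*)$ with observation $\hat X^*$. For complex pairs satisfying $|\mu_i\nu_j/(\mu_i^*\nu_j^*)-1|<1/2$ for all $i,j$, the denominator has modulus at least $|\hat X^*|/2$. The integrand is then bounded by a constant times $|\hat X^*|$. Thus $G^0$ is real analytic on the product of the open simplices. By Lemma 4.1 and continuity, it is not identically zero. We can therefore choose $\mu,\nu$ within $\varepsilon/2$ of uniform such that $W=G^0(\mu,\nu)\ne0$.

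**Step 2: Symmetry.** Permuting the entries of $\mu$ and $\nu$ gives the mean gradients $UWU'$, for all permutation matrices $U,U'$. These sum to zero, because $W$ has zero row and column sums. Choose $q=(i,i';j,j')$ with $\Delta_qW\ne0$. For the transpositions $U$ of $i,i'$ and $U'$ of $j,j'$,
$$(I-U)W(I-U')=(\Delta_qW)E_q.$$
So the span of the family contains $E_q$ and, by symmetry, every rectangle matrix. A spanning family with zero sum spans positively. By openness, there is $\eta>0$ such that the same marginals give a positively spanning family whenever both $m\times m$ costs have $\|\cdot\|_\Delta\le\eta$.

**Step 3: Patching.** Extend each tree edge to a subtree with $m$ vertices. Its diameter is at most $mh$. If $h$ is small enough, uniform continuity shows that for any two such vertex sets $I,J$, the restrictions of $C_0$ and $C$ to $I\times J$ have $\|\cdot\|_\Delta\le\eta$. The marginals of Step 2, placed on $I$ and $J$, then positively generate all elements of $\mathcal W$ supported on $I\times J$. Together these subspaces contain the tree basis, and Lemma 3.4 applies. ∎

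By Proposition 3.2, a prior constraint gives no protection against a target that satisfies it. For instance, under the constraint that $C$ be a squared Euclidean distance matrix, the limit can be $\|\psi(x)-\psi(y)\|^2$ for any continuous map $\psi$, once the mesh is fine enough.

## 5. A Phase Transition at Exponentially Small Noise

Exact erasure on a grid needs $\delta$ of order at least $h/\sqrt\gamma$. We now show that much weaker noise suffices for approximate attainability, and we prove a matching converse.

### 5.1. Construction of Approximate Limits

We use a doubling pattern. Related devices produce exponential growth in three-index arrays in [7, 9]. For $s\ge5$, put
$$k(s)=\Big\lfloor\frac{s-1}2\Big\rfloor\Big\lfloor\frac{s-2}3\Big\rfloor\ge\frac{s^2}{18}.$$

**Lemma 5.1.** *There is an $s\times s$ matrix $P$ with zero first row and column, with $\|P\|_\infty=1$ and an entry equal to $1$, such that the matrices $E_q$ with $|\Delta_qP|\le2^{-k(s)}$ span all $s\times s$ matrices with zero row and column sums.*

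*Proof.* Index rows and columns from $0$. Call a rectangle *small* if $|\Delta_qP|\le2^{-k(s)}$. Call a cell $(i,j)$ *reached* if $(e_i-e_0)(e_j-e_0)^\top$ lies in the span of the small rectangle matrices. We must reach all cells.

The cells in row $0$ and column $0$ are reached. If three corners of a small rectangle are reached, so is the fourth. Using rectangles through row $0$ or column $0$, we obtain two further rules. Every entry of modulus at most $2^{-k(s)}$ is reached. An entry is also reached if it equals a reached entry in the same row or column.

Consider the pattern
$$\begin{pmatrix}x&0&x&2x\\0&-x&-x&0\end{pmatrix},$$
and suppose its upper left entry is reached. The first two columns form a rectangle with $\Delta_qP=0$, so the second column is reached. The third is reached by equality within rows. The last two columns also have $\Delta_qP=0$, so the entry $2x$ is reached.

Start with $x=2^{-k(s)}$ in cell $(1,1)$. Along rows $1$ and $2$, chain $\lfloor(s-2)/3\rfloor$ patterns, with the last column of each serving as the first column of the next. Copy the final value into row $3$ of the same column, and continue along rows $3$ and $4$ in the opposite direction. Repeat for $\lfloor(s-1)/2\rfloor$ pairs of rows, and set all other entries to zero. Every cell is reached, and the last value is $1$. ∎

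**Proposition 5.2.** *Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_m$ of size at least $s\ge5$, and put $I_0=\emptyset$. Suppose that $D=C-C_0$ has oscillation at most $\omega$ on each set $(I_{a-1}\cup I_a)\times(I_{b-1}\cup I_b)$. If $2\omega<2^{k(s)}\beta$, there is $C'\in\mathcal L$ with $\|C'-C\|_\infty\le3\omega$.*

*Proof.* Choose representatives $i_a\in I_a$, and replace $D$ on $I_a\times I_b$ by the constant $D_{i_ai_b}$. For $a,b\ge2$, set
$$\theta_{ab}=\Delta_{(i_a,i_{a-1};i_b,i_{b-1})}D,\qquad|\theta_{ab}|\le2\omega.$$
From the block $I_a\times I_b$, subtract $\theta_{ab}P$, padded with zeros and with its first row and column placed at $i_a$ and $i_b$. The resulting matrix $D'$ satisfies $\|D'-D\|_\infty\le3\omega$. The subtraction does not affect any representative row or column.

Let $\mathcal S$ be the span of the $E_q$ with $|\Delta_qD'|<\beta$. The vectors with zero sum have a basis consisting of *inner* vectors $e_i-e_{i_a}$, for $i\in I_a\setminus\{i_a\}$, and *outer* vectors $e_{i_a}-e_{i_{a-1}}$. We check that all their products lie in $\mathcal S$.

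Products of two inner vectors lie in $\mathcal S$ by Lemma 5.1, or because $\Delta_qD'=0$ when the cell is unmodified. Products of an inner and an outer vector have $\Delta_qD'=0$. Finally, let $(i,j)\in I_a\times I_b$ be a cell where $P=1$. The rectangle $q=(i,i_{a-1};j,i_{b-1})$ has $\Delta_qD'=\theta_{ab}-\theta_{ab}=0$. Its matrix is the product of the two outer vectors plus products already in $\mathcal S$.

Thus $\mathcal S=\mathcal W$, and $C'=C_0+D'$ lies in $\mathcal L$ by Theorem 4.2. ∎

### 5.2. Bias Analysis

In this subsection the noise is log-normal with $\delta\le1$. Multiplying $\xi$ by a constant does not change $C_\pi$, so we take $\xi=e^\zeta$ with $\zeta=\delta g-\delta^2/2$. Then $\mathbb E\xi=1$. We consider costs with $\|\cdot\|_\Delta\le B\gamma$, and $\lesssim$ hides constants that depend only on $B$.

Let $Z$ be a positive plan of unit mass for such a cost, with marginals $\mu,\nu$. Comparing $Z_{ij}Z_{i'j'}$ with $Z_{ij'}Z_{i'j}$ and summing over $i',j'$ gives
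$$e^{-B}\mu_i\nu_j\le Z_{ij}\le e^B\mu_i\nu_j.\tag{5.1}$$
Let $\Pi_Z$ be the orthogonal projection onto $\mathcal V$ in $L^2(Z)$, let $R_Z=I-\Pi_Z$, and define
$$S_r(F)=\sum_{q=(i,i';j,j')}\mu_i\mu_{i'}\nu_j\nu_{j'}\,|\Delta_qF|^r,\qquad r=1,2.$$

**Lemma 5.3.** *For every matrix $F$,*
$$|(\Pi_ZF)_{ij}|\lesssim\sum_{j'}\nu_{j'}|F_{ij'}|+\sum_{i'}\mu_{i'}|F_{i'j}|+\|F\|_{L^2(Z)},\tag{5.2}$$
$$\|R_ZF\|_{L^1(Z)}\lesssim S_1(F),\qquad S_2(F)\lesssim\|R_ZF\|_{L^2(Z)}^2.\tag{5.3}$$

*Proof.* Write $\Pi_ZF=u\oplus v$ with $\sum_j\nu_jv_j=0$. By (5.1),
$$\|u\|_{L^2(\mu)}^2+\|v\|_{L^2(\nu)}^2=\|u\oplus v\|_{L^2(\mu\nu^\top)}^2\le e^B\|F\|_{L^2(Z)}^2.$$
The normal equation $u_i=\sum_j(Z_{ij}/\mu_i)(F_{ij}-v_j)$ and its counterpart for $v_j$ now give (5.2).

In particular, $R_Z$ has norm $\lesssim1$ on $L^\infty$, and by self-adjointness also on $L^1(Z)$. Apply this to
$$F^\circ_{ij}=\sum_{i',j'}\mu_{i'}\nu_{j'}(F_{ij}-F_{ij'}-F_{i'j}+F_{i'j'}),$$
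which equals $F$ modulo $\mathcal V$ and satisfies $\|F^\circ\|_{L^1(Z)}\le e^BS_1(F)$. This proves the first bound in (5.3). The second follows from $S_2(F)=S_2(R_ZF)\le16\|R_ZF\|^2_{L^2(\mu\nu^\top)}$. ∎

**Lemma 5.4.** *Suppose that $\|C\|_\Delta\le B\gamma$ and that $X$ is positive with unit mass. Write $T_C(\hat X)=T_C(X)\odot e^w$, where $w\in\mathcal V$. Then $\mathbb E(e^{w_{ij}}-1-w_{ij})\lesssim\delta^2$ for all $i,j$.*

*Proof.* For $t\in[0,1]$, let
$$Y^t=X\odot e^{t\zeta},\qquad Z^t=T_C(Y^t)=T_C(X)\odot e^{w^t},\qquad Q^t=T_0(Y^t).$$
Let $\sigma_i$, $\sigma'_j$ and $\sigma$ be the root mean squares of $\zeta$ over row $i$, column $j$ and the whole matrix, with weights proportional to $Y^t$. The entries of $H=\frac d{dt}\log Q^t$ are a row mean plus a column mean minus the overall mean of $\zeta$. Hence $|H_{ij}|\le\sigma_i+\sigma'_j+\sigma$.

The matrices $Z^t$ and $Q^t$ have the same marginals, so $Z^t\odot\dot w^t-Q^t\odot H\in\mathcal W$. Thus $\dot w^t$ is the projection onto $\mathcal V$, in $L^2(Z^t/|Z^t|)$, of the matrix $(H_{ij}Q^t_{ij}/Z^t_{ij})$. The averages of $\sigma_i^2$ and $(\sigma'_j)^2$ under the normalized marginals both equal $\sigma^2$. Therefore (5.1) and (5.2) give
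$$|\dot w^t_{ij}|\lesssim\sigma_i+\sigma'_j+\sigma.$$

Each of these three terms has a square of the form $\sum_a\rho_ae^{t\zeta_a}\zeta_a^2\big/\sum_a\rho_ae^{t\zeta_a}$, for a deterministic probability vector $\rho$. By Jensen's inequality, applied twice, its fourth power is at most
$$\Big(\sum_a\rho_ae^{t\zeta_a}\zeta_a^4\Big)\Big(\sum_a\rho_ae^{-t\zeta_a}\Big).$$
This has expectation $O(\delta^4)$. Integrating in $t$ gives $\mathbb Ew_{ij}^4\lesssim\delta^4$.

By (5.1), $e^{w_{ij}}\le e^{2B}Q^1_{ij}/Q^0_{ij}$. This ratio is a product of two weighted averages of the noise divided by a third, all with deterministic weights. The inequalities of Jensen and Hölder bound its second moment by an absolute constant. The claim follows from $e^w-1-w\le w^2(1+e^w)/2$ and the Cauchy–Schwarz inequality. ∎

**Proposition 5.5.** *There is $A=A(B)\ge1$, independent of $n$ and $\pi$, with the following property. If $\|C_0\|_\Delta,\|C_\pi\|_\Delta\le B\gamma$ and $D=C_\pi-C_0$, then for every matrix $F$,*
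$$\int S_2(F)\,d\pi\le A\big(\|D-F\|_\infty+\gamma\delta^2\big)\int S_1(F)\,d\pi.\tag{5.4}$$
*In particular, if $F\notin\mathcal V$, then*
$$\min_{q:\,\Delta_qF\ne0}|\Delta_qF|\le A\big(\|D-F\|_\infty+\gamma\delta^2\big).\tag{5.5}$$

*Proof.* Fix the marginals, and put $C=C_\pi$, $Z=T_C(X)$ and $\hat Z=T_C(\hat X)$. Then $G=(X-Z)-(\mathbb E\hat Z-Z)$.

Since $\mathbb E\xi=1$, we have $\mathbb E\hat Z-Z\in\mathcal W$. Moreover, $w\in\mathcal V$ is orthogonal to $R_ZF$ in $L^2(Z)$. Lemmas 5.3 and 5.4 therefore give
$$|\langle\mathbb E\hat Z-Z,F\rangle|=\big|\langle Z\odot\mathbb E(e^w-1-w),R_ZF\rangle\big|\lesssim\delta^2S_1(F).$$

For the other term, let $X^t=T_{C_0+tD}(X)$. Its derivative lies in $\mathcal W$, and its logarithmic derivative lies in $\mathcal V-D/\gamma$. Hence $\gamma\dot X^t=-X^t\odot R_{X^t}D$, and
$$\begin{aligned}\gamma\langle X-Z,F\rangle&=\int_0^1\langle D,R_{X^t}F\rangle_{L^2(X^t)}\,dt\\&\ge\int_0^1\Big(\|R_{X^t}F\|^2_{L^2(X^t)}-\|D-F\|_\infty\|R_{X^t}F\|_{L^1(X^t)}\Big)dt.\end{aligned}$$
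Apply (5.3), integrate over $\pi$, and use (3.2) to obtain (5.4). For (5.5), note that $S_1(F)>0$ and that $S_2(F)$ is at least the stated minimum times $S_1(F)$. ∎

**Corollary 5.6.** *Assume the hypotheses of Proposition 5.5.*

1. *In the grid setting of Theorem 4.4, $C_\pi=tC_0$ requires $2|t-1|h^2\le A\gamma\delta^2$.*
2. *If all entries of all marginals in the design are at least $\tau/n$, then*
$$\min_{V\in\mathcal V}\frac1n\|C_\pi-C_0-V\|_F\le\frac{A\gamma\delta^2}{2\tau}.$$

*Proof.* Take $F=D$. For $t\ne1$, part 1 is (5.5). For part 2, (5.4) and the Cauchy–Schwarz inequality give $\int S_2(D)\,d\pi\le(A\gamma\delta^2)^2$. On the other hand, $S_2(D)=4\|D^\circ\|^2_{L^2(\mu\nu^\top)}\ge4\tau^2n^{-2}\min_V\|D-V\|_F^2$. ∎

Part 1 matches the sufficient condition $2|t-1|h^2<\gamma\delta^2$ of Theorem 4.4 up to the constant $A$.

For general targets, we choose $F$ by simultaneous Diophantine approximation, a rounding idea used in optimization by Frank and Tardos [8].

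**Proposition 5.7.** *Suppose that $\|C_0\|_\Delta\le B\gamma$. There is $\Lambda=\Lambda(B)$ such that, for $n\ge5$ and log-normal noise with $\delta^2<\Lambda^{-n^2}$,*
$$2^{n^2/18}\,\gamma\delta^2\le\sup_{C\in\mathcal L}\|C-C_0\|_\Delta\le\Lambda^{n^2}\gamma\delta^2.$$

*Proof.* By Lemma 5.1 and Theorem 4.2, $C_0+\theta P\in\mathcal L$ whenever $|\theta|<2^{k(n)}\beta$. Since $\|P\|_\Delta\ge1$, the lower bound follows.

Let $A=A(B+1)$ and $\Lambda=\lceil2A\rceil$. First suppose that $D=C_\pi-C_0$ satisfies $0<\|D\|_\Delta\le\gamma$. Normalize $D$ to have zero first row and column, and let $\rho=\|D\|_\infty$. Dirichlet's theorem, applied to the remaining $p$ entries, gives an integer $1\le N\le\Lambda^p$ and an integer matrix $\Gamma$, with zero first row and column, such that
$$\|ND/\rho-\Gamma\|_\infty\le1/\Lambda.$$
Some entry of $\Gamma$ equals $\pm N$, so $F=\rho\Gamma/N\notin\mathcal V$. By (5.5),
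$$\frac\rho N\le A\Big(\frac\rho{N\Lambda}+\gamma\delta^2\Big).$$
Thus $\rho\le\Lambda^{p+1}\gamma\delta^2$, and $\|D\|_\Delta\le4\rho\le\Lambda^{n^2}\gamma\delta^2<\gamma$.

It remains to exclude $\|D\|_\Delta>\gamma$. Keep $\pi$ fixed and vary the noise level from $0$ to $\delta$. By dominated convergence, the function $\Phi$ in Proposition 3.2 varies continuously at each point. The convexity argument given there shows that its minimizer varies continuously. The minimizer starts at $C_0$, and the preceding estimate shows that its distance from $C_0$ never equals $\gamma$. Hence that distance stays below $\gamma$. ∎

**Theorem 5.8.** *Let $x_1,x_2,\dots$ be equidistributed in $[0,1]^d$, as is almost surely the case for independent uniform points. Fix $\gamma$ and a continuous true cost $c_0$. Let $\mathcal L_n$ be the set of attainable limits on the first $n$ points under log-normal noise of level $\delta_n\in(0,1]$.*

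1. *If $\log(1/\delta_n)/n^2\to0$, then for every continuous $c$ there are $C^{(n)}\in\mathcal L_n$ such that*
$$\max_{i,j\le n}\big|C^{(n)}_{ij}-c(x_i,x_j)\big|\to0.$$
2. *If $\log(1/\delta_n)/n^2\to\infty$, then $\sup_{C\in\mathcal L_n}\|C-C_0\|_\Delta\to0$.*

*Proof.* Fix $\omega>0$. Divide the cube into $m$ congruent subcubes, ordered so that consecutive ones share a face. For a sufficiently fine division, the induced partition satisfies the oscillation hypothesis of Proposition 5.2. For large $n$, each part has at least $s=\lfloor n/(2m)\rfloor$ points. Under the hypothesis of part 1, $2^{k(s)}\gamma\delta_n^2\to\infty$. Hence $\mathcal L_n$ eventually contains a matrix within $3\omega$ of the target. Since $\omega$ is arbitrary, part 1 follows.

Part 2 follows from Proposition 5.7 with $B=4\sup|c_0|/\gamma$, because $\Lambda^{n^2}\delta_n^2\to0$. ∎

## 6. Conclusion and Future Work

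Under i.i.d. multiplicative noise satisfying Assumption 3.1, the marginals alone can steer M-IOT to any continuous cost on a sufficiently fine mesh. For log-normal noise, we found the exact condition for erasing a cost. We also showed that a guarantee of small bias, uniform over all strictly positive marginals, requires noise that is exponentially small in $n^2$. A recovery theory at larger noise levels must therefore restrict the marginals or the admissible costs, or change the estimator.

Two questions remain open. Our exact converse concerns the zero target, and an exact description of all of $\mathcal L$ is missing. Our results also concern the limit $K\to\infty$ and do not bound the number of observations after which the bias dominates the random error.
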